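\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\def\SM{\mathcal S}\def\AM{\mathcal A}\def\CM{\mathcal C}\def\UM{\mathcal U}
\def\TM{\mathcal T}\def\FM{\mathcal F}\def\EB{\mathbb E}\def\RB{\mathbb R}
\def\Tfed{\mathcal T_{\mathrm{fed}}}

\title{Choosing the Regions in Federated Control\\ of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the states of a discounted Markov decision process (MDP) should be divided among the agents of the FedQ protocol, whose existing analysis takes the regions as given. For any MDP with $n$ states, any $N\le n$ and any $\theta\in(0,1]$, we find in polynomial time $N$ regions with at most $4n/N$ states each and total size at most $(1+\theta)n$. On these regions, in the worst case over rewards, FedQ needs $O(\theta^{-1}\log n)$ times as many rounds as the best scheme that aggregates local solutions on $n/N$ states. That scheme may use unlimited agents, unlimited overlap, and new regions and weights in every round. We also show that any $N$ given regions can be trimmed to total size $(1+\theta)n$ at a cost of $O(\theta^{-1}\log N)$ in rounds. Both factors are optimal for small $\theta$. For the evaluation of a fixed policy, our regions leave FedQ with fewer than $16N$ slow modes on every Markov chain. A correction of that rank gives a number of rounds that is logarithmic in the horizon.
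\end{abstract}

\section{Introduction}
A large reinforcement learning problem can be parallelized by giving each of several agents a part of the state space. Jin, Peng, Zhang and Zhang \cite{jin} formalize this as \emph{federated control}. In their protocol FedQ, the $k$-th agent solves a local MDP on its region $\SM_k$, and a server averages the local Q functions where regions overlap. Their analysis asks two things of the regions. They should be small, because the work of an agent is proportional to $|\SM_k|$. They should also be hard to leave, because the bound on the number of rounds is $\tilde O(1+p_{\max}/(1-\gamma))$, where $p_{\max}$ is the largest one-step leakage probability.

This raises the question of \emph{how the regions should be chosen, and how much they need to overlap}. The leakage probability does not answer it. In a deterministic grid world every proper region has leakage probability one, although some choices of regions are far better than others.

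To our knowledge, no earlier method chooses regions with an approximation guarantee on the number of rounds. In federated Q-learning \cite{woo,salgia} the agents share one state space. Work on decomposing MDPs \cite{dean,wingate}, including the recent round bounds of \cite{shihab}, takes the partition as given or finds it heuristically. Approximation algorithms for balanced partitions \cite{even,bansal} and for overlapping clusters \cite{khandekar} optimize cuts or conductances. These objectives ignore that a controller can cross a single cut edge again and again. The closest work is by Andersen, Gleich and Mirrokni \cite{andersen}, who seek overlapping clusters between which a random walk on a graph rarely switches, and evaluate a heuristic for finding them.

Our algorithm, \textbf{FedCover}, solves a linear program whose variables describe fractional regions, and then rounds the solution. The rounding uses the exponential shifts of Miller, Peng and Xu \cite{mpx} and the overlap estimate of \cite{mpvx}. We apply the shifts to superharmonic functions instead of distances, and add a selection rule suited to the uniform averaging in FedQ. The result is an analogue, for controlled Markov chains, of the sparse covers of Awerbuch and Peleg \cite{awerbuch}.

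On some MDPs every small region leaks quickly, so even the best regions are slow. For a fixed policy we show that the slowness is confined to $O(N)$ dimensions. In this case FedQ is a Schwarz iteration, and the statement concerns its coarse space. The classical theory gives coarse spaces of dimension $O(N)$ for elliptic equations on meshes \cite{toselli}. Spectral coarse spaces \cite{spillane,aldaas,krzysik} give convergence guarantees for wider classes of symmetric positive definite matrices, but their dimension depends on local spectra and need not be $O(N)$. By choosing the regions, we bound the dimension and the number of rounds together, without symmetry or geometry. The principle that many slow modes force a small trapping set comes from work on reversible chains \cite{abs,lgt}, and our proof borrows the isotropy argument of \cite{lgt}.

Our contributions are as follows, where $n$ is the number of states.
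\begin{itemize}
\item For every MDP, FedCover finds $N$ regions of size $O(n/N)$ and average overlap $1+\theta$ on which FedQ is within a factor $O(\theta^{-1}\log n)$ of the fewest rounds attainable with regions of size $n/N$ (Theorem~\ref{thm:design}).
\item Any given regions can be trimmed to average overlap $1+\theta$ at a cost of $O(\theta^{-1}\log N)$ in rounds (Theorem~\ref{thm:trim}). Neither factor can be improved (Theorem~\ref{thm:tight}).
\item For every Markov chain, FedQ on our regions with a correction of rank below $16N$ reaches accuracy $\varepsilon$ in $O(\log n\cdot\log\frac{n}{(1-\gamma)\varepsilon})$ rounds. A server that sees only the iterates needs $\tilde O(N)$ rounds (Theorem~\ref{thm:eval}).
\end{itemize}

\section{Preliminaries}
In this section, we first recall FedQ, and then introduce the operators that govern its error.

\subsection{Federated Control and FedQ}
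Consider an MDP $\langle\SM,\AM,\mathcal R,P,\gamma\rangle$ with $n=|\SM|\ge2$ states, finitely many actions, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and optimal Q function $Q^\star$. We write $H=1/(1-\gamma)$ and $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$, and $\|\cdot\|$ is the maximum norm.

For $U\subseteq\SM$, the local Bellman operator $\TM^U$ maps $Q$ to the unique $Q'\in\RB^{U\times\AM}$ with
\[
Q'(s,a)=\mathcal R(s,a)+\gamma\sum_{s'\in U}P(s'|s,a)\max_{a'}Q'(s',a')+\gamma\sum_{s'\notin U}P(s'|s,a)\max_{a'}Q(s',a').
\]
A \emph{cover} is a list $\CM=\{\SM_k\}_{k=1}^N$ of regions, possibly empty, whose union is $\SM$. Its \emph{total size} is $\sum_k|\SM_k|$. With $I(s)=\{k:s\in\SM_k\}$, one round of FedQ is
\[
\Tfed(Q)(s,a)=\frac1{|I(s)|}\sum_{k\in I(s)}\TM^{\SM_k}(Q)(s,a).
\]
Local problems are solved exactly unless we say otherwise. Let $p_{\max}$ be the maximum of $P(\SM\setminus\SM_k|s,a)$ over $k$, $s\in\SM_k$ and $a$. By \cite{jin}, $\Tfed$ has fixed point $Q^\star$ and is a contraction whose modulus satisfies $1/(1-\gamma_{\rm fed})\le1+p_{\max}H$.

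\subsection{Excessive Functions}
Let $Bf=\gamma\max_aP_af$. We call $f\in\RB^{\SM}$ \emph{excessive} if $f\ge Bf$. Such a function is nonnegative, because $\min f\ge\gamma\min f$. Pointwise minima of excessive functions are excessive, and adding a nonnegative constant preserves the property.

Let $E_Uf$ be the unique $g$ with $g=Bg$ on $U$ and $g=f$ outside $U$. It is the fixed point of a monotone contraction, which gives the first two facts below. The last two follow from the second.
\begin{itemize}
\item[(E1)] $E_U$ is monotone and positively homogeneous.
\item[(E2)] If $g\ge Bg$ on $U$ and $g\ge f$ outside $U$, then $g\ge E_Uf$. The same holds with all inequalities reversed.
\item[(E3)] $E_U(f+t)\le E_Uf+t$ for constants $t\ge0$.
\item[(E4)] If $f$ is excessive, then $E_Uf\le f$ and $E_Uf$ is excessive.
\end{itemize}

\section{Region Design in Federated Control}
In this section, we first define the objective and its benchmark, and then introduce the quantity that replaces the leakage probability.

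\subsection{Problem Formulation}
The \emph{round complexity} $R(\CM)$ of a cover is the least $R$ such that FedQ satisfies
\begin{equation}\label{eq:half}
\|Q_R-Q^\star\|\le\tfrac12\|Q_0-Q^\star\|
\end{equation}
for every reward function and every $Q_0$. Like $p_{\max}$, it does not depend on the rewards. From $Q_0=0$, FedQ reaches accuracy $\varepsilon$ in $R(\CM)\lceil\log_2(H/\varepsilon)\rceil$ rounds. The bound of \cite{jin} reads $R(\CM)\le\lceil1+p_{\max}H\rceil$.

We compare FedQ with a larger class of schemes. Let $\UM$ be a family of sets whose union is $\SM$. A \emph{$\UM$-run} is any sequence $Q_0,Q_1,\dots$ such that, for all $r,s,a$,
\[
\min_{U\in\UM:\,s\in U}\TM^U(Q_r)(s,a)\ \le\ Q_{r+1}(s,a)\ \le\ \max_{U\in\UM:\,s\in U}\TM^U(Q_r)(s,a).
\]
This allows weighted averages, medians and maxima. The rule may vary with the round and the entry, and may even depend on $Q^\star$. Let $R^\star(\UM)$ be the least $R$ such that, for every reward function and every $Q_0$, some $\UM$-run satisfies \eqref{eq:half}.

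For real $m\ge1$, put $\UM_m=\{U:|U|\le m\}$ and $R^\star_m=R^\star(\UM_m)$. Thus $R^\star_m$ corresponds to having one agent for every set of at most $m$ states. Any cover $\CM$ by such sets has $R^\star_m\le R^\star(\CM)\le R(\CM)$.

\subsection{Potentials}
\begin{defn}
A \emph{potential} for $\UM$ is a list $u_1,\dots,u_L$ of excessive functions such that $\phi:=1+\min_iu_i$ satisfies
\begin{equation}\label{eq:pot}
u_i\le\phi\ \text{ for all }i,\qquad E_U\phi\ge\phi-1\ \text{ for all }U\in\UM.
\end{equation}
We call $\mu_i:=\phi-u_i\in[0,1]^{\SM}$ the $i$-th \emph{fractional region}.
\end{defn}

The definition is guided by the probabilistic reading of Schwarz methods \cite{lions}. Imagine that one region serves a trajectory until it exits, and then hands it to another. Then $\phi(s)$ counts, with discounting, the regions used from $s$ onwards, and $u_i(s)$ counts those still needed when region $i$ is already in service. The second condition in \eqref{eq:pot} says that no set in $\UM$ saves more than one unit.

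\section{FedCover: Constructing the Regions}
In this section, we first compute fractional regions, and then round them to a cover.

\subsection{A Linear Program for Fractional Regions}
The program has a variable $\phi\in\RB^{\SM}$ and a variable $u_x\in\RB^{\SM}$ for each state $x$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize }\sum_s\phi(s)\quad\text{subject to}\quad
&u_x\ge\gamma P_au_x,\qquad \phi-1\le u_x\le\phi,\qquad u_x(x)=\phi(x)-1,\\
&\sum_s\big(\phi(s)-u_x(s)\big)\le m\qquad\text{for all }x\in\SM,\ a\in\AM.
\end{aligned}
\end{equation}
It does not contain the exponentially many conditions $E_U\phi\ge\phi-1$. We will show that they hold at every optimum.

\subsection{Rounding}
Let $h_j=1+\frac12+\dots+\frac1j$. For a potential of length $L$ and $\theta\in(0,1]$, set
\[
c_0=\sum_{j\ge1}h_j\,e^{-(j-1)/\sqrt{ej}}\in[1,\infty),\qquad\beta=\frac1{4\ln(4L)},\qquad\sigma=\frac{\theta\beta}{4c_0}.
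\]
The $j$-th smallest entry of a list $w$ is written $w_{(j)}$, and the entry after the last is $+\infty$.

\begin{algorithm}[ht]
\caption{FedCover}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $P$, $\gamma$, the number of agents $N$, a size $m\ge1$, and $\theta\in(0,1]$.
\STATE Solve \eqref{eq:lp} to obtain $u_1,\dots,u_L$, where $L=n$.
\STATE Draw independent exponential variables $\xi_i$ with mean $\beta$, and put $w_i=u_i+\frac14-\xi_i$.
\STATE For each $s$, find the least $j$ with $w_{(j+1)}(s)\ge w_{(1)}(s)+\sigma h_j$. Let $J(s)$ be the indices of the $j$ smallest values, and define the pieces $\Pi_i=\{s:i\in J(s)\}$.
\STATE Return to line 2 unless $\max_i\xi_i\le\frac14$ and $\sum_i|\Pi_i|\le(1+\theta)n$.
\STATE Assign each $i$ in turn to an agent $b(i)$ whose pieces so far have the least total size.
\STATE Put $v_k=\min_{i:\,b(i)=k}w_i$ for each agent $k$ that received an index.
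\STATE For each $s$, find the least $j$ with $v_{(j+1)}(s)\ge\sigma+\frac1j\sum_{l\le j}v_{(l)}(s)$. Let $I(s)$ be the agents with the $j$ smallest values.
\RETURN $\SM_k=\{s:k\in I(s)\}$ for $k=1,\dots,N$.
\end{algorithmic}
\end{algorithm}

Line 7 of Algorithm~\ref{alg} excludes an agent from a state only if the \emph{average} of the included agents is better by $\sigma$. This is what uniform averaging requires. The harmonic numbers in line 3 ensure that line 7 keeps each region inside its agent's pieces, however the pieces are assigned.

\section{Analysis of FedCover}
In this section, we first bound the round complexity for general MDPs, and then treat a fixed policy. The proofs are in Appendices~\ref{app:pot}, \ref{app:round} and \ref{app:eval}. All implied constants are absolute.

\subsection{Round Complexity for Control}
\begin{lem}[Existence of potentials]\label{lem:exist}
(a) Every cover $\{\SM_k\}_{k=1}^N$ has a potential of length $N$ with $\mu_k=0$ outside $\SM_k$.
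(b) Program \eqref{eq:lp} has an optimum, and every optimum is a potential for $\UM_m$.
\end{lem}

\begin{lem}[Potentials give lower bounds]\label{lem:lower}
Every potential for $\UM$ satisfies $\|\phi\|\le4R^\star(\UM)$.
\end{lem}

\begin{lem}[Potentials give upper bounds]\label{lem:round}
Run lines 2--8 on any potential, with any assignment $b$ in line 5. Each test in line 4 passes with probability at least $1/2$. The output $\CM$ is a cover with
\[
\Pi_i\subseteq\{s:\mu_i(s)\ge\tfrac12\},\qquad\SM_k\subseteq\bigcup_{i:\,b(i)=k}\Pi_i,\qquad R(\CM)\le\lceil2\|\phi\|/\sigma\rceil.
\]
\end{lem}

These lemmas give our main result. For the running time, the input is rational and drawing an exponential variable counts as one step.

\begin{thm}[Near-optimal regions]\label{thm:design}
For every MDP, every $N,m\ge1$ and every $\theta\in(0,1]$, FedCover runs in expected polynomial time and returns a cover $\CM=\{\SM_k\}_{k=1}^N$ with
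\[
\sum_k|\SM_k|\le(1+\theta)n,\qquad\max_k|\SM_k|\le\frac{(1+\theta)n}N+2m,\qquad R(\CM)=O\Big(\frac{\log n}\theta\Big)R^\star_m.
\]
In particular, for $N\le n$ and $m=n/N$, every region has at most $4n/N$ states.
\end{thm}

\begin{rem}
Inexact local solutions are handled as in \cite{jin}. Since $\Tfed$ is nonexpansive, local errors of size $\varepsilon'$ add at most $2R(\CM)\varepsilon'$ to the final error. The sample bound for FedQ-X therefore holds with $R(\CM)$ in place of $1/(1-\gamma_{\rm fed})$, and its factor $|\SM_k|$ is now $O(n/N)$.
\end{rem}

Regions may also be imposed by what the agents can access. They can then be shrunk but not enlarged.

\begin{thm}[Trimming given regions]\label{thm:trim}
For every cover $\CM=\{\SM_k\}_{k=1}^N$ with $N\ge2$ and every $\theta\in(0,1]$, there are subsets $\SM'_k\subseteq\SM_k$ that form a cover $\CM'$ with
\[
\sum_k|\SM'_k|\le(1+\theta)n,\qquad R(\CM')=O\Big(\frac{\log N}\theta\Big)R^\star(\CM).
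\]
\end{thm}

\begin{thm}[Optimality of the trade-off]\label{thm:tight}
There is $\theta_0>0$ such that, for every $\theta\in(0,\theta_0]$ and infinitely many $N$, some deterministic MDP with three actions and $n=\Theta(N/\theta)$ states has the following properties.
\begin{itemize}
\item[(a)] Some cover $\CM$ by $N$ regions of at most $6n/\sqrt N$ states has $R^\star(\CM)=1$.
\item[(b)] Every cover $\CM'$ with regions of at most $n/3$ states and total size at most $(1+\theta)n$ has $R^\star(\CM')\ge H/2=\Omega(\theta^{-1}\log N)$.
\end{itemize}
\end{thm}

\begin{rem}
For $N\ge1/\theta$ we have $\log N=\Omega(\log n)$. Hence the factors in Theorems~\ref{thm:design} and \ref{thm:trim} cannot be improved against their benchmarks, even with unlimited computation or another aggregation rule. Part (b) also applies to disjoint regions, which can thus lose a factor of order $H$.
\end{rem}

FedCover does not need the exact transition kernel.

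\begin{cor}[Design from an estimated model]\label{cor:pilot}
Theorem~\ref{thm:design} holds for the kernel $P$ when FedCover is run on any kernel $\hat P$ with $\max_{s,a}\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le1/(4H)$.
\end{cor}

The empirical kernel from $O(H^2(n+\log(|\AM|/\delta)))$ samples per state-action pair meets this condition with probability $1-\delta$ \cite{weissman}. This cost depends neither on the rewards nor on the target accuracy.

\subsection{Round Complexity for a Fixed Policy}
Now let $|\AM|=1$, which is the problem of evaluating a fixed policy. Then $\Tfed(Q)-Q^\star=M(Q-Q^\star)$ for a nonnegative matrix $M$ with row sums at most $\gamma$. Define
\[
\nu^\top=\mathbf 1^\top(I-M)^{-1},\qquad\|f\|_\nu^2=\sum_s\nu(s)f(s)^2.
\]

\begin{thm}[FedQ has few slow modes]\label{thm:eval}
Run FedCover on any Markov chain with $N\le n$, $m=n/N$ and $\theta=1$. There is $\alpha=\Omega(1/\log n)$ such that the following hold for $Q_0=0$, all rewards and all $\varepsilon\in(0,1)$.
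\begin{itemize}
\item[(a)] In the norm $\|\cdot\|_\nu$, the singular values of $I-M$ are at most $2$, and fewer than $16N$ of them are at most $\alpha$.
\item[(b)] Let $R=\lceil6/\alpha\rceil$. There is a matrix $C$ of rank less than $16N$, independent of the rewards, such that iterating
\[
Q\leftarrow\frac1R\sum_{r=0}^{R-1}\Tfed^r(Q)+\frac1R\,C\big(\Tfed^R(Q)-Q\big)
\]
gives $\|Q-Q^\star\|\le\varepsilon$ after $O(\log n\cdot\log(nH/\varepsilon))$ rounds in total.
\item[(c)] From the first $O\big(\log n\cdot(N\log(nH)+\log(1/\varepsilon))\big)$ iterates of unmodified FedQ, and no other information, the server can compute $Q$ with $\|Q-Q^\star\|\le\varepsilon$.
\end{itemize}
\end{thm}

\begin{rem}
The chain need not be reversible, irreducible or sparse. The regions and the matrix $C$ are computed once from the chain, as a preconditioner would be, and then serve every reward function.
\end{rem}

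\section{Examples}
In this section, we compare our bounds with the leakage bound, and then show two limits of Theorem~\ref{thm:eval}.

\textbf{Windy grids.} Take a $\sqrt n\times\sqrt n$ grid with four moves, each replaced by a downward move with probability at most $1/2$, similar to the WindyCliff task of \cite{jin}. Every nonempty proper region has leakage probability at least $1/2$, so the leakage bound is $\Theta(H)$. However, each state is the centre of a set of at most $m$ states that takes $\Omega(\sqrt m)$ steps to leave. Using that set at that state gives $R^\star_m=O(1+H/\sqrt m)$. With $m=n/N$, FedCover therefore achieves $R(\CM)=O\big(\theta^{-1}\log n\cdot(1+H\sqrt{N/n})\big)$.

\textbf{Order $N$ slow modes can be unavoidable.} Split the states into $N/8$ blocks of size $8n/N$, and let the chain jump to a uniform state of its block. A region of at most $4n/N$ states is left after at most two steps on average. So for any cover by such regions, the indicator $f$ of a block satisfies $(1-2/H)f\le Mf\le f$. Hence $I-M$ has at least $N/8$ singular values that are at most $2/H$.

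\textbf{The regions in Theorem~\ref{thm:eval} must depend on the policy.} Let $\AM=\SM$, where action $a$ leads to state $a$. Let $n$ be even and $N\ge16$. In a cover with total size at most $2n$ and regions of at most $4n/N$ states, at most half of all pairs of states share a region. By averaging, some perfect matching has at least $n/4$ pairs that share none. For the policy that follows this matching, the indicator of each such pair is an eigenvector of $M$ with eigenvalue $\gamma$.

\section{Conclusion}
We have shown that near-optimal regions for FedQ can be computed for every MDP, and have determined the worst-case cost in rounds of making regions almost disjoint. For a fixed policy, the same construction confines slow convergence to $O(N)$ dimensions. Our benchmark covers schemes that aggregate local solutions, not arbitrary protocols, and our regions exceed its size limit by a constant factor. Program \eqref{eq:lp} is solved centrally and is larger than the MDP itself, so it is worthwhile only when the regions are reused or when rounds are the scarce resource. Constructing such regions in nearly linear time, or without pooling a model, remains open.

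\appendix
\section{Properties of Potentials}\label{app:pot}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
(a) Define $\Gamma f(s)=1+\min_{k\in I(s)}E_{\SM_k}f(s)$. Each $E_{\SM_k}$ is nonexpansive by (E1) and (E3), and it equals $BE_{\SM_k}$ on $\SM_k$. So $\Gamma$ is a $\gamma$-contraction.

If $f$ is excessive, then $E_{\SM_k}f\le f$ with equality outside $\SM_k$. Hence $\Gamma f=1+\min_{1\le k\le N}E_{\SM_k}f$, which is excessive by (E4). The fixed point $\phi=\lim_j\Gamma^j0$ is therefore excessive, and the functions $u_k=E_{\SM_k}\phi$ have all the required properties.

(b) The choice $\phi=H$, $u_x=H-\mathbf 1_{\{x\}}$ is feasible, since $Bu_x\le\gamma H=H-1$. In every feasible solution, $\phi=1+\min_xu_x$ is excessive and hence nonnegative. So an optimum exists.

Take an optimum and a set $U$ with $|U|\le m$. Let $g=E_U\phi$, which is excessive, and define
\[
\phi'=\min(\phi,g+1),\qquad
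u'_x=\begin{cases}\min(u_x,\phi')&\text{if }\phi'(x)=\phi(x),\\ \min(g,\phi')&\text{if }\phi'(x)<\phi(x).\end{cases}
\]
All these functions are excessive. Both $u_x$ and $g$ are at least $\phi'-1$, so $\phi'-1\le u'_x\le\phi'$. In both cases $u'_x(x)=\phi'(x)-1$.

In the first case, $\phi'-u'_x=(\phi'-u_x)_+\le\phi-u_x$. In the second, $\phi'-u'_x=(\phi'-g)_+\le\mathbf 1_U$, because $g=\phi$ outside $U$. So the size constraints hold and the new solution is feasible. Since $\phi'\le\phi$, optimality forces $\phi'=\phi$. This says that $E_U\phi\ge\phi-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Define
\[
\Lambda f(s)=\max_a\ \min_{U\in\UM:\,s\in U}\gamma P_aE_Uf(s).
\]
By (E1) and (E3), $\Lambda$ is monotone and positively homogeneous, and $\Lambda(f-t)\ge\Lambda f-t$ for constants $t\ge0$.

Take zero rewards and $Q_0=1$, so that $Q^\star=0$. For a $\UM$-run put $V_r=\max_aQ_r(\cdot,a)$. Then $\TM^U(Q_r)(s,a)=\gamma P_aE_UV_r(s)$, so $V_{r+1}\ge\Lambda V_r$. It follows that $\Lambda^R1\le1/2$ for $R=R^\star(\UM)$.

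The function $\phi$ is excessive. For any state $s$, choose $U\in\UM$ containing $s$. Then
\[
\phi(s)-1\le E_U\phi(s)=BE_U\phi(s)\le B\phi(s).
\]
Using \eqref{eq:pot} again, $\Lambda\phi\ge B(\phi-1)=B\phi-\gamma\ge\phi-2$. Thus, whenever $\Lambda^R1\le1/2$,
\[
\phi-2R\le\Lambda^R\phi\le\|\phi\|\,\Lambda^R1\le\|\phi\|/2.
\]
Evaluating at a maximizer of $\phi$ gives $\|\phi\|\le4R$.
\end{proof}

\section{Round Complexity of FedCover}\label{app:round}
We begin with the error recursion. Let $e(s)=\max_a|Q(s,a)-Q^\star(s,a)|$. Let $g(s)=\max_a|\TM^U(Q)(s,a)-Q^\star(s,a)|$ on $U$, and $g=e$ outside $U$. Subtracting the Bellman equation from the equation that defines $\TM^U$ gives $g\le Bg$ on $U$. By (E2),
\begin{equation}\label{eq:local}
\max_a|\TM^U(Q)(s,a)-Q^\star(s,a)|\le E_Ue(s)\qquad(s\in U).
\end{equation}
For a cover, define the monotone and positively homogeneous operator
\[
Mf(s)=\frac1{|I(s)|}\sum_{k\in I(s)}E_{\SM_k}f(s).
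\]
When $|\AM|=1$, this is the matrix $M$ of Theorem~\ref{thm:eval}. By \eqref{eq:local}, the iterates of FedQ satisfy
\begin{equation}\label{eq:err}
\|Q_r-Q^\star\|\le\|M^r1\|\cdot\|Q_0-Q^\star\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\textbf{The test in line 4.} A union bound gives $\Pr(\max_i\xi_i>1/4)\le Le^{-1/(4\beta)}=1/4$.

Fix $s$ and $j<L$, and put $y_i=\xi_i-u_i(s)$. Let $y^*$ be the $(j+1)$-th largest of these values. If $|J(s)|>j$, then each of the $j$ largest exceeds $y^*$ by less than $\sigma h_j$. As in \cite{mpvx}, condition on the set of indices of the $j$ largest and on the values of the others. The $j$ largest are then independent, each conditioned to exceed $y^*$. By memorylessness, each excess stochastically dominates an exponential variable of mean $\beta$. With $t=\sigma/\beta\le1/4$ and $h_j\le\ln(ej)$, we get
\[
\Pr(|J(s)|>j)\le(1-e^{-th_j})^j\le th_j\big(1-(ej)^{-1/2}\big)^{j-1}\le th_j\,e^{-(j-1)/\sqrt{ej}}.
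\]
Summing over $j$ gives $\EB|J(s)|-1\le c_0t=\theta/4$. By Markov's inequality, $\sum_i|\Pi_i|-n=\sum_s(|J(s)|-1)$ exceeds $\theta n$ with probability at most $1/4$. So the test passes with probability at least $1/2$. Assume from now on that it has passed.

\textbf{The pieces.} Each $w_i$ is excessive and satisfies $u_i\le w_i\le u_i+\frac14$. Also $\sigma h_L\le\frac14$. Hence
\begin{equation}\label{eq:window}
w_{(1)}(s)+\sigma h_L\le\phi(s)-\tfrac12.
\end{equation}
If $i\in J(s)$, the minimality of $j$ in line 3 gives $w_i(s)\le w_{(1)}(s)+\sigma h_L$. Therefore $\mu_i(s)\ge\frac12$.

\textbf{The regions.} Every $I(s)$ is nonempty, so the output is a cover. Fix $s$, omit it from the notation, and write $\bar v_j=\frac1j\sum_{l\le j}v_{(l)}$. If the inequality in line 7 fails at $l$, then $\bar v_{l+1}<\bar v_l+\sigma/(l+1)$. Since $\bar v_1=w_{(1)}$, it follows that
\begin{equation}\label{eq:harm}
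\bar v_j+\sigma\le w_{(1)}+\sigma h_j\qquad\text{for all }j\le|I(s)|.
\end{equation}
Let $j=|J(s)|$ and $q=|b(J(s))|\le j$. Agents in $b(J(s))$ have values at most $w_{(j)}$, and all others have values at least $w_{(j+1)}>w_{(j)}$. So $b(J(s))$ consists of the $q$ agents with the smallest values. If $|I(s)|>q$, then \eqref{eq:harm} would give
\[
\bar v_q+\sigma\le w_{(1)}+\sigma h_j\le w_{(j+1)}\le v_{(q+1)},
\]
and line 7 would have stopped at $q$. Hence $I(s)\subseteq b(J(s))$, which is the second inclusion.

\textbf{The rounds.} Define $\psi(s)=\sigma+|I(s)|^{-1}\sum_{k\in I(s)}v_k(s)$. By lines 6--7, \eqref{eq:window} and \eqref{eq:harm},
\begin{equation}\label{eq:cert}
v_k\text{ is excessive},\qquad v_k\ge\phi-1,\qquad v_k\ge\psi\text{ outside }\SM_k,\qquad\sigma\le\psi\le\phi.
\end{equation}
Now (E2) gives $E_{\SM_k}\psi\le v_k$, and averaging gives $M\psi\le\psi-\sigma$. We claim that
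\begin{equation}\label{eq:decay}
\sigma(r+1)M^r1\le\psi\qquad(r\ge0).
\end{equation}
This holds for $r=0$. If it holds for $r$, then, since $M^{r+1}1\le1$,
\[
\sigma(r+1)M^{r+1}1\le M\psi\le\psi-\sigma\le\psi-\sigma M^{r+1}1,
\]
which is the claim for $r+1$. The bound on $R(\CM)$ follows from \eqref{eq:err}, \eqref{eq:decay} and $\psi\le\phi$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:design} and \ref{thm:trim}]
For Theorem~\ref{thm:design}, apply Lemma~\ref{lem:round} to the potential of Lemma~\ref{lem:exist}(b). Since $\sum_s\mu_i(s)\le m$, each piece has at most $2m$ states. Just before an agent receives its last piece, its load is the smallest one, and hence at most $(1+\theta)n/N$. This proves the size bounds. Lemma~\ref{lem:lower} gives $R(\CM)\le\lceil8R^\star_m/\sigma\rceil$, and $1/\sigma=O(\theta^{-1}\log n)$. The linear program has polynomial size, and line 2 is executed at most twice in expectation.

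For Theorem~\ref{thm:trim}, use the potential of Lemma~\ref{lem:exist}(a), with $L=N$ and $b(k)=k$. The output satisfies $\SM'_k\subseteq\Pi_k\subseteq\{\mu_k\ge\frac12\}\subseteq\SM_k$ and $R(\CM')\le\lceil8R^\star(\CM)/\sigma\rceil$, where now $1/\sigma=O(\theta^{-1}\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We use the existence of cubic expanders \cite{hlw}. There is $c_1\in(0,1]$ such that, for infinitely many even $N\ge16$, some 3-regular graph on $N$ vertices has at least $c_1|A|$ edges leaving every set $A$ of at most $N/2$ vertices.

Put $\theta_0=c_1/10$ and $\ell=\lfloor\theta_0/\theta\rfloor$, and replace every edge by a path of length $\ell$. The vertices of the new graph are the states, so $N\ell\le n\le3N\ell/2$. The actions move to the neighbours, with one action repeated at states of degree two. Choose $\gamma$ so that $H=\ell\lfloor\frac12\log_2N\rfloor$.

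(a) Let $\SM_k$ be the ball of radius $H+\ell$ around the $k$-th original vertex. It has at most $3\ell\cdot2^{H/\ell+1}\le6n/\sqrt N$ states. Every state $s$ is within distance $\ell$ of some original vertex $k$. Leaving $\SM_k$ from $s$ then takes more than $H$ steps, so $E_{\SM_k}1(s)\le\gamma^H<1/2$. By \eqref{eq:local}, the run that uses this region at $s$ halves the error in one round.

(b) Call a state \emph{shared} if it lies in at least two regions of $\CM'$. There are at most $\theta n$ shared states. Delete from the expander every edge whose path, endpoints included, contains a shared state. This removes at most $3\theta n\le4.5\,\theta_0N<c_1N/2$ edges. If all remaining components had at most $N/2$ vertices, expansion would require at least $c_1N/2$ deleted edges. So some component has more than $N/2$ vertices.

The paths of a spanning tree of this component form a connected set of more than $\ell N/2\ge n/3$ unshared states. This set does not fit in one region. It therefore contains adjacent states $s,s'$ whose unique regions differ. With zero rewards and $Q_0=1$, every $\CM'$-run satisfies $V_{r+1}(s)\ge\gamma V_r(s')$ and $V_{r+1}(s')\ge\gamma V_r(s)$. Hence $\|Q_r\|\ge\gamma^r\ge1-r/H$, and \eqref{eq:half} requires at least $H/2$ rounds.
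\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pilot}]
Hats denote objects defined from $\hat P$. If $0\le g\le1$, then
\[
\gamma\hat P_a(g+\tfrac14)\le\gamma P_ag+\frac1{4H}+\frac\gamma4=\gamma P_ag+\tfrac14.
\]
Applying this to $E_Ug$ and using (E2) gives $\hat E_U(g+\frac14)\le E_Ug+\frac14$. By induction, $\hat\Lambda^r1\le\Lambda^r1+\frac14$ for all $r$, where $\Lambda$ is defined from $\UM_m$. Exchanging the two kernels gives $M^r1\le\hat M^r1+\frac14$ in the same way.

For $r=2R^\star_m$ we have $\Lambda^r1\le\frac14$, so $\hat\Lambda^r1\le\frac12$. The proof of Lemma~\ref{lem:lower} then gives $\|\hat\phi\|\le8R^\star_m$. By \eqref{eq:decay}, $\hat M^r1\le\frac14$ once $r\ge32R^\star_m/\sigma$. For such $r$ we have $M^r1\le\frac12$, and \eqref{eq:err} completes the proof.
\end{proof}

\section{Slow Modes of FedQ for a Fixed Policy}\label{app:eval}
We work in the setting of Theorem~\ref{thm:eval}. We have $\nu\ge1$, $\sum_s\nu(s)\le nH$ and $\nu^\top M\le\nu^\top$. Together with Jensen's inequality, these give
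\begin{equation}\label{eq:norms}
\|f\|\le\|f\|_\nu\le\sqrt{nH}\,\|f\|,\qquad\|M\|_\nu\le1.
\end{equation}

Let $X_t$ be the chain killed with probability $1-\gamma$ at each step. Once killed it stays at a cemetery state $\dagger$, where all functions are zero. We attach an agent $k_t$ to it, with $k_0$ uniform in $I(X_0)$. If $X_t\in\SM\setminus\SM_{k_{t-1}}$, a \emph{hand-off} occurs at time $t$, and $k_t$ is drawn uniformly from $I(X_t)$. Otherwise $k_t=k_{t-1}$.

Let $\FM_t$ be the history of $(X,k)$ through time $t$, and let $\zeta_t$ be the number of hand-offs through time $t$. With $\tau_U=\min\{t\ge0:X_t\notin U\}$, we have $E_Uf(x)=\EB_xf(X_{\tau_U})$.

\begin{lem}[Few hand-offs inside any small set]\label{lem:few}
For every state $x$ and every set $U$ with $|U|\le m$, we have $\EB_x\zeta_{\tau_U}\le2/\sigma$.
\end{lem}
\begin{proof}
We use \eqref{eq:cert}. Condition on $\FM_t$ and $X_{t+1}$. If there is a hand-off at time $t+1$, the mean of $v_{k_{t+1}}(X_{t+1})+\sigma$ is $\psi(X_{t+1})\le v_{k_t}(X_{t+1})$. Since $v_{k_t}$ is excessive, $v_{k_t}(X_t)+\sigma\zeta_t$ is a nonnegative supermartingale. Its initial mean is at most $\phi(x)$. Optional stopping, the bound $v_k\ge\phi-1$ and \eqref{eq:pot} give
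\[
\sigma\,\EB_x\zeta_{\tau_U}\le\phi(x)-\big(E_U\phi(x)-1\big)\le2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(a)]
The upper bound follows from \eqref{eq:norms}. Put $q=\lceil4/\sigma\rceil$, $\alpha=1/(800q)$ and $d=16N$. Suppose that there are $\nu$-orthonormal functions $f_1,\dots,f_d$ with $\|(I-M)f_i\|_\nu\le\alpha$. We will find a set that violates Lemma~\ref{lem:few}. Let $F=(f_1,\dots,f_d)\colon\SM\to\RB^d$ and $D=(I-M)F$, and let $|\cdot|$ be the Euclidean norm.

\textbf{A martingale that moves little.} Let $Y_0=X_0$, and let $Y_r$ be the state at the $r$-th hand-off, or $\dagger$ if there is none. This is a Markov chain with matrix $M$, so
\[
G_j=F(Y_j)+\sum_{r<j}D(Y_r)
\]
is a martingale, and $\EB_xG_q=F(x)$. Put $Z_t=(E_{\SM_{k_t}}F)(X_t)$. On the event that $X_t\ne\dagger$ and $\zeta_t=j<q$, the strong Markov property gives
\[
\EB_x[G_q\mid\FM_t]=\EB_x[G_{j+1}\mid\FM_t]=Z_t+\sum_{r\le j}D(Y_r).
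\]
After the chain is killed, $\EB_x[G_q\mid\FM_t]=G_q$. Define
\[
W=\sup_t\big|\EB_x[G_q\mid\FM_t]-F(x)\big|+\sum_{r<q}|D(Y_r)|.
\]
Then
\begin{equation}\label{eq:W}
|F(Y_q)-F(x)|\le W,\qquad|Z_t-F(x)|\le W\ \text{ whenever }X_t\ne\dagger\text{ and }\zeta_t<q.
\end{equation}

For a random vector $V$, write $\|V\|_*^2=\sum_x\nu(x)\EB_x|V|^2$. Since $\nu^\top M^r\le\nu^\top$, we have $\|F(Y_q)\|_*\le\sqrt d$ and $\|D(Y_r)\|_*\le\alpha\sqrt d$. Therefore
\[
\|G_q-F(Y_0)\|_*^2=\|G_q\|_*^2-d\le\big((1+q\alpha)^2-1\big)d\le3q\alpha d.
\]
Doob's $L^2$ inequality gives $\|W\|_*\le2\sqrt{3q\alpha d}+q\alpha\sqrt d\le5\sqrt{q\alpha d}$. Thus $\|W\|_*^2\le d/32$.

\textbf{Many disjoint balls.} Give each state $x$ the weight $\nu(x)|F(x)|^2$, so that the total weight is $d$. Call $x$ \emph{good} if $\Pr_x(W<|F(x)|/2)\ge3/4$. A good state has $F(x)\ne0$. Every other state has $|F(x)|^2\le16\,\EB_xW^2$. Hence the good states have total weight at least $d/2$.

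For each unit vector $z$, orthonormality gives $\sum_x\nu(x)\langle F(x),z\rangle^2=1$. So the states with $F(x)$ at angle at most $\pi/3$ from $z$ have total weight at most $4$. Take a maximal set of good states whose images under $F$ are at pairwise angles greater than $\pi/3$. By maximality, it has at least $d/8=2N$ elements.

For each $x$ in this set, consider the open ball with centre $F(x)$ and radius $|F(x)|/2$. Its points are nonzero and lie at angle less than $\pi/6$ from $F(x)$. These balls are therefore disjoint.

\textbf{A small set with many hand-offs.} There are at most $2n$ pairs $(s,k)$ with $s\in\SM_k$. So one of the balls, say the one around $F(x)$, contains $(E_{\SM_k}F)(s)$ for at most $2n/(2N)=m$ pairs. Let $U$ be the set of states in those pairs.

Start the chain at $x$. With probability at least $3/4$ we have $W<|F(x)|/2$. On this event, \eqref{eq:W} gives $F(Y_q)\ne0$, so the $q$-th hand-off occurs. It also shows that $Z_t$ lies in the ball, and hence $X_t\in U$, at all earlier times. So $\zeta_{\tau_U}\ge q$ on this event, and $\EB_x\zeta_{\tau_U}\ge3q/4\ge3/\sigma$. This contradicts Lemma~\ref{lem:few}.
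\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(b)]
By (a) and the singular value decomposition, $(I-M)^{-1}=C+C'$, where $C$ has rank less than $16N$ and $\|C'\|_\nu\le1/\alpha$. Put
\begin{equation}\label{eq:K}
K=\frac1R\sum_{r<R}M^r=\frac1R\,C(I-M^R)+\frac1R\,C'(I-M^R).
\end{equation}
The last term has norm at most $2/(R\alpha)\le1/3$.

Let $e=Q-Q^\star$. The average of the iterates has error $Ke$, and $\Tfed^R(Q)-Q=-(I-M^R)e$. So the update replaces $e$ by $\frac1RC'(I-M^R)e$, which divides $\|e\|_\nu$ by at least $3$. Initially $\|e\|_\nu\le H\sqrt{nH}$, and each update takes $R=O(\log n)$ rounds. The claim follows from \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(c)]
Let $A=I-K$ and $e=Q_0-Q^\star$. Write $s_1\ge s_2\ge\cdots$ for singular values in the norm $\|\cdot\|_\nu$, with $s_i=0$ for $i>n$. The row sums of $K$ are at most $(1+\gamma)/2$, so \eqref{eq:norms} gives $s_1(K)\le1$ and $s_1(A^{-1})\le\kappa:=2H\sqrt{nH}$. By \eqref{eq:K}, we have $s_i(K)\le1/3$ and $s_i(A^{-1})\le3/2$ for $i\ge16N$.

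For each $j\ge16N$, there is a polynomial $p$ of degree at most $j$ with $p(1)=1$ and
\begin{equation}\label{eq:moret}
\|p(K)e\|_\nu\le\|e\|_\nu\prod_{i\le j}s_i(K)\,s_i(A^{-1})\le\|e\|_\nu\,(2\kappa)^{16N}2^{-j}.
\end{equation}
The first inequality is due to Moret \cite{moret}, and we recall its proof. The least possible left side is the distance from $e$ to the span of $Ae,\dots,A^je$. If $e,Ae,\dots,A^je$ are linearly dependent, this distance is zero because $A$ is invertible. Otherwise it equals the ratio of volumes
\[
\operatorname{vol}(e,Ae,\dots,A^je)\big/\operatorname{vol}(Ae,\dots,A^je).
\]
Let $\Delta=\operatorname{vol}(e,\dots,A^{j-1}e)=\operatorname{vol}(e,\dots,K^{j-1}e)$. The numerator equals $\operatorname{vol}(e,Ke,\dots,K^je)$, which is at most $\|e\|_\nu\,\Delta\prod_{i\le j}s_i(K)$. The denominator is at least $\Delta/\prod_{i\le j}s_i(A^{-1})$. This proves \eqref{eq:moret}.

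The matrix $p(K)$ is a polynomial in $M$ of degree at most $jR$ whose coefficients sum to one. Hence $Q^\star+p(K)e$ is an affine combination of the FedQ iterates $Q_0,\dots,Q_{jR}$. By linear programming, the server finds coefficients $c_0,\dots,c_{jR}$ with sum one that minimize
\[
\Big\|\sum_rc_r(Q_{r+1}-Q_r)\Big\|=\Big\|(I-M)\Big(\sum_rc_rQ_r-Q^\star\Big)\Big\|,
\]
and it returns $\sum_rc_rQ_r$. Since $\|I-M\|\le2$ and $\|(I-M)^{-1}\|\le H$, the error of this output is at most $2H\|p(K)e\|$. By \eqref{eq:norms} and \eqref{eq:moret}, this is at most $\varepsilon$ for some $j=O(N\log(nH)+\log(1/\varepsilon))$. The server has used $jR+1$ rounds.
\end{proof}

\end{document}
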